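# Spectral Gaps of Hybrid Samplers for Inverse Problems with Monotone Structure

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Herbei and McKeague gave conditions under which the random-scan random-walk Metropolis (RSM) algorithm for a Bayesian inverse problem is geometrically ergodic, at an unspecified rate. We prove explicit upper and lower bounds on the spectral gap under strictly weaker conditions. The likelihood must be comparable to a bounded function that decreases in the moduli of certain 'dominant' parameters. The conditional prior of these parameters must either be a product of regular densities, or have a spectral gap and a suitable drift function. An overlap condition must hold uniformly in the other parameters. No continuity or convexity is needed. For product priors, the lower bound is sharp in the worst case up to a numerical factor. For positive likelihoods, the sampler is geometrically ergodic if and only if the RSM sampler for the prior of the non-dominant parameters is. In an oceanographic tracer problem with fixed prior tuning parameters, fixed interior data and bounded ratios of the transport coefficients, the gap is of exact order $1/d$ as a square mesh is refined, where $d$ is the number of parameters.

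*Key words:* advection-diffusion, geometric ergodicity, Markov chain Monte Carlo, monotone censoring, Poincaré inequality, random-scan Metropolis

## 1. Introduction

In a statistical inverse problem, data $\mathbf y$ depend on a parameter $\phi\in\mathbb R^d$ through a forward map $f$, often the solution operator of a discretized differential equation. A prior density $\pi$ leads to the posterior $p(\phi)\propto p(\mathbf y\mid f(\phi))\pi(\phi)$. The random-scan random-walk Metropolis (RSM) algorithm explores $p$ one coordinate at a time and uses no derivatives of $f$. As $d$ grows with the resolution of the discretization, it matters both whether the algorithm converges geometrically and how the rate depends on $d$.

Fort *et al.* (2003) proved geometric ergodicity of the RSM algorithm under a tail condition on the target. Herbei & McKeague (2009) deduced that condition from assumptions on the model. Their likelihood is continuous and eventually decreasing in certain dominant parameters, and their prior has two independent blocks with super-exponential tails. They give no rate.

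Later quantitative work rests on other structure. Ascolani *et al.* (2024a, b) compare Metropolis-within-Gibbs samplers with the Gibbs sampler, and Secchi & Zanella (2025) bound their gap for smooth, strongly log-concave targets. Liu & Tong (2026) treat full-dimensional Metropolis algorithms for certain non-smooth targets under isoperimetric assumptions. For proposals that preserve the prior, dimension-free gaps are known when the negative log-likelihood is bounded (Vollmer, 2015), obeys local Lipschitz and acceptance conditions (Hairer *et al.*, 2014), or is quasiconvex and locally bounded (Kim & Rao, 2026). Monotonicity implies none of these properties.

Monotonicity has been used quantitatively on the discrete cube. Ding & Mossel (2014) studied the simple random walk confined to a monotone set $A\subset\{0,1\}^n$, and Fei & Ferreira Pinto (2025) showed that its gap is at least of order $2^{-n}|A|/n$. Chang *et al.* (2025) give another proof, and Chen & Peres (2026) study the mixing time. The form of our bound for product priors is modelled on that of Fei & Ferreira Pinto. In $\mathbb R^d$ there is the extra difficulty that a conditional distribution can be arbitrarily narrow, so that almost every proposal in its direction is rejected.

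Theorem 1 shows, under monotonicity, prior and overlap assumptions labelled M, P and O, that the gap of the RSM algorithm is at least
$$\frac{z}{88\,\kappa\, d}\,\min\{\gamma_D,\gamma(\nu)\}.$$
Here $\kappa$ measures the departure of the likelihood from monotonicity, $z$ plays the role of a marginal likelihood, and the minimum involves only the prior and the proposals. The theorem contains that of Herbei & McKeague. It also admits discontinuous likelihoods, Laplace priors and prior dependence between the two blocks. Their tail condition on the non-dominant parameters is replaced by one that is necessary and sufficient.

Section 2 gives the assumptions and the main result. Section 3 applies it to ocean circulation, and section 4 discusses its limits. The assumptions are checked in section 5. Results on priors and an inequality for product measures are in the Appendix.

## 2. Geometric ergodicity

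### 2.1. Preliminaries

The RSM kernel is $K=(K_1+\dots+K_d)/d$. The kernel $K_i$ proposes $\phi+te_i$, with $t$ drawn from a symmetric density $q_i$, and accepts with probability $1\wedge\{p(\phi+te_i)/p(\phi)\}$. We assume throughout that $q_i\ge\varepsilon/h$ on $[-h,h]$ for all $i$ and some $\varepsilon,h>0$.

For an integrable function $w\ge0$ of some or all of the coordinates, put
$$\mathcal E_w(g)=\frac12\sum_i\iint\{g(\phi+te_i)-g(\phi)\}^2\{w(\phi+te_i)\wedge w(\phi)\}\,q_i(t)\,dt\,d\phi,\qquad \gamma(w)=\inf_g\frac{\mathcal E_w(g)}{\min_c\int(g-c)^2w}. \tag{1}$$
The sum and the integrals run over the arguments of $w$. The infimum is over bounded measurable $g$ with non-zero denominator. The spectral gap of $K$ is $\gamma(p)/d$, and taking $g$ to depend on one coordinate shows that $\gamma(p)\le2$. Both parts of the ratio in (1) are increasing and homogeneous in $w$, which gives the standard perturbation bound (Madras & Piccioni, 1999)
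$$\kappa^{-1}\gamma(w)\le\gamma(w')\le\kappa\gamma(w)\quad\text{if } cw\le w'\le\kappa cw\text{ for some }c>0. \tag{2}$$

The negative part of the spectrum causes no trouble. Cut the line into cells of length $h$, and let $\hat K_i$ be the Metropolis kernel that proposes uniformly from the cell containing $\phi_i$. Then $K_i=\varepsilon\hat K_i+(1-\varepsilon)\check K_i$ for another $p$-reversible kernel $\check K_i$. Writing $a\wedge b=\int_0^\infty1\{a>r\}1\{b>r\}\,dr$ shows that $\hat K_i$ is positive semidefinite (compare Rudolf & Ullrich, 2013). The norm of $K$ on centred functions in $L^2(p)$ therefore satisfies
$$1-\gamma(p)/d\le\|K\|\le1-\min\{\gamma(p)/d,\varepsilon\}. \tag{3}$$

We call $K$ *$V$-uniformly ergodic* if there are $V\ge1$ with $p(V)<\infty$, $R<\infty$ and $r<1$ such that $\sup_{|g|\le V}|K^Ng(\phi)-p(g)|\le Rr^NV(\phi)$ for all $N$ and $p$-almost all $\phi$. For an irreducible, aperiodic and reversible chain, this is equivalent to $\|K\|<1$ (Roberts & Rosenthal, 1997; Roberts & Tweedie, 2001). An RSM chain with a positive target $p$ is of this kind. By (3), it is $V$-uniformly ergodic exactly when $\gamma(p)>0$.

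### 2.2. Observation model assumptions

Write $\phi=(x,\theta)$, where $x\in\mathbb R^n$, $1\le n\le d$, holds the *dominant* parameters. Following Herbei & McKeague, we write $x\le x'$ if $|x_i|\le|x_i'|$ for all $i$. The words 'increasing' and 'decreasing' refer to this preorder and are meant weakly. A *lower set* is a measurable set with a decreasing indicator.

**Assumption M**

There are constants $c>0$, $\kappa\ge1$ and a measurable $L:\mathbb R^d\to[0,1]$, decreasing in $x$ for each fixed $\theta$, such that $cL(\phi)\le p(\mathbf y\mid f(\phi))\le\kappa cL(\phi)$.

For example, suppose that the errors are independent $N(0,\sigma^2)$ and that the components of $f$ are non-negative and increasing in $x$. Since $(y_i-f_i)_+\le|y_i|$, assumption M holds with
$$L=\exp\Big\{-\sum_i(f_i-y_i)_+^2/(2\sigma^2)\Big\},\qquad\kappa=\exp\{|\mathbf y|^2/(2\sigma^2)\}. \tag{4}$$

### 2.3. Prior model assumptions

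Let the prior density be positive, and write it as $\pi(x,\theta)=\mu_\theta(x)\nu(\theta)$, where $\nu$ is the marginal density of $\theta$. If $n=d$, we put $\gamma(\nu)=\infty$.

For a positive density $\mu$ on $\mathbb R^n$, let $J$ be the kernel of accepted moves:
$$\int g(x')J(x,dx')=\sum_{i=1}^n\int g(x+te_i)\Big\{1\wedge\frac{\mu(x+te_i)}{\mu(x)}\Big\}q_i(t)\,dt.$$
The measure $\mu(x)J(x,dx')\,dx$ is symmetric. For measurable $W:\mathbb R^n\to[0,\infty)$, define
$$GW(x)=\int_{x'\le x}\{W(x')-W(x)\}J(x,dx')+\int_{x'\not\le x}\{W(x')-W(x)\}_+J(x,dx').$$
This is the drift of $W$ when no credit is given for outward moves, which the likelihood may suppress.

**Assumption P**

There is $\gamma_D>0$ such that one of the following holds for every $\mu=\mu_\theta$.

(i) The density is a product $\mu(x)=\prod_i\mu_i(x_i)$, and for each $i$, each bounded $u$ and each interval $I\subseteq\mathbb R$ symmetric about zero,
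$$\frac{\gamma_D}2\int_I\int_I\{u(s)-u(t)\}^2\mu_i(s)\mu_i(t)\,ds\,dt\le\mathcal E_{1_I\mu_i}(u). \tag{5}$$

(ii) We have $\gamma(\mu)\ge\gamma_D$, and some $W=W_\theta\ge0$ satisfies $GW\le\gamma_D(1-W)$.

Every positive log-concave density satisfies (5) for some $\gamma_D>0$ (proposition 3). To check (ii), it suffices to find $W_0\ge0$ and $a,b>0$ with
$$GW_0\le b-aW_0. \tag{6}$$
Any positive $\gamma_D\le\min\{a,\gamma(\mu)\}$ then works, with $W=\gamma_DW_0/b$.

The last assumption links the prior and the likelihood. Under P(i), put $\underline L=L$. Under P(ii), put
$$\underline L(x,\theta)=\ell_\theta\,1\{W_\theta(x)\le3\},\qquad\ell_\theta=\inf\{L(x,\theta):W_\theta(x)<6\}.$$
In both cases $\underline L\le L$.

**Assumption O**

There are $z>0$ and a probability density $\eta$ such that $z\eta(x)\le\underline L(x,\theta)\mu_\theta(x)$ for all $x$ and $\theta$.

Under P(i) with $n=d$, we can take $z=\int L\pi$. Under P(ii), the set $\{W\le3\}$ has $\mu$-probability at least $1/3$, as follows from (10) below with $g=1$ and $A=\mathbb R^n$. Hence, if $\mu$ and $W$ do not depend on $\theta$ and $\inf_\theta\ell_\theta>0$, we can take $z=\inf_\theta\ell_\theta/3$ and $\eta=\mu(\cdot\mid W\le3)$.

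### 2.4. Ergodic result

**Theorem 1**

*Suppose that assumptions M, P and O hold.*

*(a) The spectral gap $\gamma(p)/d$ of the RSM sampler for the posterior satisfies*
$$\frac z{88\kappa}\min\{\gamma_D,\gamma(\nu)\}\le\gamma(p)\le\min\Big\{2,\frac\kappa z\gamma(\nu)\Big\}. \tag{7}$$

*(b) After $N$ steps from the initial density $\eta(x)\nu(\theta)$, the total variation distance to $p$ is at most $\frac12(\kappa/z)^{1/2}\exp[-N\min\{\gamma(p)/d,\varepsilon\}]$.*

*(c) If the likelihood is positive, the sampler is $V$-uniformly ergodic if and only if $n=d$ or the RSM sampler for $\nu$ is $V$-uniformly ergodic.*

*(d) Let $\mu_\theta$ be a product density that does not depend on $\theta$, and let $\gamma_D$ be the largest constant in P(i). The infimum of $\gamma(p)/z$, over likelihoods satisfying M with $\kappa=1$ and over admissible $z$, is at most $\min\{\gamma_D,\gamma(\nu)\}$. For each such prior, the lower bound in (7) is thus sharp up to the factor 88.*

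Proposition 1 shows that the hypotheses of Herbei & McKeague imply M, P(ii), O and $\gamma(\nu)>0$. Their theorem therefore follows from part (c).

*Proof.* The main step concerns a fixed value of $\theta$, which we drop from the notation. A prime on a function denotes evaluation at $x'$. We claim that, for bounded $g$ on $\mathbb R^n$,
$$\iint(g-g')^2\,L\mu\,\underline L'\mu'\,dx\,dx'\le\frac{44}{\gamma_D}\,\mathcal E_{L\mu}(g). \tag{8}$$
The sets $A_s=\{L>s\}$ are lower sets. Since $(L\wedge L')(\mu\wedge\mu')\le(L\mu)\wedge(L'\mu')$,
$$\int_0^1\mathcal E_{1_{A_s}\mu}(g)\,ds\le\mathcal E_{L\mu}(g). \tag{9}$$

*Case 1.* Suppose P(i) holds. The sections of a lower set $A$ in a coordinate direction are symmetric intervals, so they are nested. Lemma 1 in the Appendix, followed by (5) on each section, gives
$$\int_A\int_A(g-g')^2\mu\mu'\le20\gamma_D^{-1}\mathcal E_{1_A\mu}(g).$$
Take $A=A_s$ and integrate over $s$. Then (8) follows from (9) and $LL'\le L\wedge L'$.

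*Case 2.* Suppose P(ii) holds, and write $\ell=\ell_\theta$, which is positive by assumption O. We first turn the drift into a bound on the tails, by the method of Bakry *et al.* (2008) and Taghvaei & Mehta (2022). With $F=1+W$,
$$(g-g')^2\ge g^2(1-F'/F)+g'^2(1-F/F').$$
Let $A$ be a lower set. From $x\in A$, every move with $x'\le x$ stays in $A$, so $\int_A(W'-W)J(x,dx')\le GW(x)$. Integrate the last display over $A\times A$ against $\frac12\mu J$. All terms are integrable, because $\int(F'/F)J(x,dx')\le n+\gamma_D$. The result is
$$\mathcal E_{1_A\mu}(g)\ge\gamma_D\int_Ag^2\,\frac{W-1}{W+1}\,\mu.$$
The fraction is at least $\frac12-\frac321\{W\le3\}$, so
$$\int_Ag^2\mu\le\frac2{\gamma_D}\mathcal E_{1_A\mu}(g)+3\int_{W\le3}g^2\mu. \tag{10}$$

To bound the last integral, let $\chi=(1-W/6)_+$. By (10) with $g=1$ and $A=\mathbb R^n$, we have $\int\chi\mu>0$. As (8) is unchanged when a constant is added to $g$, we may assume that $\int g\chi\mu=0$. The identity
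$$(g\chi-g'\chi')^2=\chi\chi'(g-g')^2+g^2\chi(\chi-\chi')+g'^2\chi'(\chi'-\chi)$$
and the inequality $\gamma(\mu)\ge\gamma_D$ give
$$\gamma_D\int g^2\chi^2\mu\le\mathcal E_\mu(g\chi)=\frac12\iint\chi\chi'(g-g')^2\mu J+\iint g^2\chi(\chi-\chi')\mu J.$$
The first term on the right is at most $\mathcal E_{L\mu}(g)/\ell$, since $L\ge\ell$ wherever $\chi>0$. At points with $\chi(x)>0$ we also have $\chi-\chi'\le(W'-W)/6$, and so
$$\int(\chi-\chi')J(x,dx')\le GW/6\le\gamma_D(1-W)/6\le\gamma_D\chi/6.$$
The second term is therefore at most one sixth of the left-hand side. As $\chi\ge1/2$ on $\{W\le3\}$,
$$\int_{W\le3}g^2\mu\le4\int g^2\chi^2\mu\le\frac5{\gamma_D\ell}\mathcal E_{L\mu}(g). \tag{11}$$

Integrating (10) over the sets $A_s$, and using (9) and (11), yields $\int g^2L\mu\le17\mathcal E_{L\mu}(g)/(\gamma_D\ell)$. The left-hand side of (8) is at most
$$2\ell\int g^2L\mu+2\ell\int_{W\le3}g^2\mu\le\frac{34+10}{\gamma_D}\mathcal E_{L\mu}(g).$$
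This proves (8) in both cases.

We now restore $\theta$. Let $w=L\pi$, so that
$$z\eta(x)\nu(\theta)\le w(x,\theta),\qquad z\nu(\theta)\le\int w(x,\theta)\,dx\le\nu(\theta). \tag{12}$$
Split $\mathcal E_w=\mathcal E_w^x+\mathcal E_w^\theta$ according to the coordinate that moves. For bounded $g$ on $\mathbb R^d$, put $\bar g(\theta)=\int g(x,\theta)\eta(x)\,dx$. Jensen's inequality, assumption O and (8) give
$$\int(g-\bar g)^2w\le\frac{44}{z\gamma_D}\mathcal E_w^x(g).$$
Jensen's inequality and the first part of (12) give $\mathcal E_\nu(\bar g)\le\mathcal E_w^\theta(g)/z$. With $c=\int\bar g\nu$, it follows that
$$\int(g-c)^2w\le2\int(g-\bar g)^2w+2\int(\bar g-c)^2\nu\le\frac{88}{z\gamma_D}\mathcal E_w^x(g)+\frac2{z\gamma(\nu)}\mathcal E_w^\theta(g)$$
whenever $\gamma(\nu)>0$. Together with (2), this gives the lower bound in (7).

If $g$ depends only on $\theta$, then (12) shows that $\mathcal E_w(g)\le\mathcal E_\nu(g)$ and that $\int(g-c)^2w\ge z\int(g-c)^2\nu$ for every $c$. Hence $\gamma(w)\le\gamma(\nu)/z$, and (2) gives the upper bound.

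For (b), assumption M and (12) imply $\eta\nu/p\le\kappa/z$. The $L^2(p)$ norm of $\eta\nu/p-1$ is thus at most $(\kappa/z)^{1/2}$, and (3) applies. Part (c) follows from (7) and the last paragraph of section 2.1.

For (d), the likelihood $L=1$ allows $z=1$ and has $\gamma(p)\le\gamma(\nu)$. The likelihood $L=1_I(x_i)$ allows $z=\mu_i(I)$. For the latter, the test function $g=u(x_i)$ gives
$$\frac{\gamma(p)}z\le\frac{\mathcal E_{1_I\mu_i}(u)}{\frac12\int_I\int_I\{u(s)-u(t)\}^2\mu_i(s)\mu_i(t)\,ds\,dt}.$$
The infimum of the right-hand side over $i$, $I$ and $u$ is $\gamma_D$. ∎

Combining theorem 1 with (4) and proposition 3 gives the following special case.

**Corollary 1**

*Let the coordinates of $\phi$ be a priori independent with a common positive log-concave density, and let all the $q_i$ be equal. Let the errors be independent $N(0,\sigma^2)$, and let the components of $f$ be measurable, non-negative and increasing in $\phi$. Then the spectral gap is at least*
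$$\frac cd\,e^{-|\mathbf y|^2/(2\sigma^2)}\int e^{-|\mathbf y-f(\phi)|^2/(2\sigma^2)}\pi(\phi)\,d\phi,$$
*where $c>0$ depends only on the one-dimensional prior and increment densities.*

## 3. Application

We turn to the tracer problem of McKeague *et al.* (2005), in the form analysed by Herbei & McKeague. A rectangle $\Omega$ carries a grid with spacings $\Delta_1,\Delta_2$. At each interior site $s$, the oxygen concentration $C$ solves
$$\lambda C(s)=\sum_{j=1}^2\sum_\pm\Big\{\frac{k_j}{\Delta_j^2}\mp\frac{v_j(s)}{2\Delta_j}\Big\}\{C(s\pm\Delta_je_j)-C(s)\}, \tag{13}$$
where $\lambda>0$ is known. At the $l$th of the $n$ boundary sites (corners excluded), $C$ equals $|x_l|$. The diffusion coefficients $k_j>0$ and the velocities $v_j(s)$ are measurable functions of $\theta$. The vector $f(\phi)$ lists the values of $C$ at the observation sites, and the errors are independent $N(0,\sigma^2)$.

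A priori, $x$ is independent of $\theta$ and follows the Gaussian Markov random field (GMRF)
$$\mu(x)\propto\exp\Big\{-\delta_1\sum_{l\sim l'}(x_l-x_{l'})^2-\delta_2\sum_lx_l^2\Big\},\qquad\delta_1,\delta_2>0, \tag{14}$$
where $l\sim l'$ runs over pairs of neighbours. The density $\nu$ is positive, and each $q_i$ is uniform on $[-h,h]$.

**Theorem 2**

*(a) If $\Delta_j|v_j|\le2k_j$ for $j=1,2$, all sites and all $\theta$, then the RSM sampler for the posterior is $V$-uniformly ergodic if and only if $\gamma(\nu)>0$.*

*(b) Suppose that the observation sites are at distance at least $r_0>0$ from $\partial\Omega$, and that for some $M\ge1$, all sites and all $\theta$,*
$$\Delta_1=\Delta_2=\Delta\le1/M,\qquad|v_j|\le Mk_j,\qquad1/M\le k_1/k_2\le M. \tag{15}$$
*Then the spectral gap lies between $c\min\{1,\gamma(\nu)\}/d$ and $2/d$, where $c>0$ depends only on $\Omega,r_0,M,\mathbf y,\sigma,\delta_1,\delta_2$ and $h$. If $\nu$ also has the form (14), on a graph of degree at most four, the gap is of exact order $1/d$ as $\Delta\to0$ with these quantities fixed.*

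*Proof.* Under either hypothesis the four coefficients on the right of (13) are non-negative. Their sum $S$ does not depend on the site. Let $Z$ be the random walk whose step probabilities are these coefficients divided by $S$, and let $\tau$ be the time at which it reaches the boundary. With $\beta=S/(\lambda+S)<1$, the unique solution of (13) is
$$C(s)=E_s\big[\beta^\tau|x_{Z_\tau}|;\ \tau<\infty\big]. \tag{16}$$
Each $f_i$ is thus increasing in $x$, and $0\le f_i\le\max_l|x_l|$. Assumption M holds with $L$ and $\kappa$ as in (4).

By proposition 4, P(ii) holds with $W=c_0n^{-1}\sum_le^{|x_l|}$, where $c_0$ and $\gamma_D$ depend only on $\delta_1,\delta_2,h$. The set $\{W<6\}$ is bounded, so $\inf_\theta\ell_\theta>0$ and assumption O holds. Part (a) follows from theorem 1(c).

Under (15), proposition 2 bounds each $f_i$ on $\{W<6\}$ by a constant that depends neither on $\theta$ nor on the mesh. Hence $z=\inf_\theta\ell_\theta/3$ is bounded below independently of the mesh, and (7) gives the bounds in (b). The last assertion follows by applying proposition 4 to $\nu$. ∎

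### 3.1. Remark

Part (a) dispenses with the continuity and the uniform Péclet condition of Herbei & McKeague. The diffusion coefficients may approach zero, their ratio may be unbounded, and the Péclet numbers may reach 2.

The parameterization in their section 3.1 satisfies (15) on all sufficiently fine square meshes. With GMRF priors, theorem 1(b) then shows that $O(d)$ updates from the initial density $\eta\nu$ achieve any fixed accuracy. This is a bounded number of updates per parameter.

## 4. Discussion

For product priors, the likelihood enters the lower bound only through $\kappa$ and an integral. Under P(ii) we asked for more, namely a pointwise lower bound on $\{W<6\}$. The following example shows that $\underline L$ cannot be replaced by $L$ in that case.

Let $x=\phi$ consist of $N$ independent pairs $(s_j,t_j)$, and use uniform increments. Call a number *large* if its modulus exceeds the median of $|N(0,1)|$. Give each pair the standard bivariate normal density, multiplied by $3/2$ if exactly one entry is large and by $1/2$ otherwise. Then P(ii) holds with $\gamma_D$ independent of $N$. The bound on $\gamma(\mu)$ comes from (2) and the Efron–Stein inequality over pairs. The drift is checked as in proposition 4, since a coordinate far from zero moves as it would under a standard normal target.

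Let $A_1$ be the event that at most $5N/8$ of the $t_j$ are large, and $A_2$ the event that no $s_j$ is large. Their union $A$ is a lower set, with $\mu(A)\to1$ and $\mu(A_2)=2^{-N}$. Given $A_2$, each $t_j$ is large with probability $3/4$, so $\mu(A_1\mid A_2)\le e^{-N/32}$ by Hoeffding's inequality. Every move from $A_2$ to $A\setminus A_2$ changes some $s_j$ and starts in $A_1\cap A_2$. The test function $1_{A_2}$ therefore gives $\gamma(1_A\mu)\le\{1+o(1)\}Ne^{-N/32}$, although $L=1_A$ has integral close to one.

The proof of theorem 1 applies unchanged to the usual componentwise order, with lower half-lines and $\mathbb R$ in place of the symmetric intervals in (5). Proposition 3 covers these intervals too. This version suits positive coefficients that are parameterized by their logarithms.

Our bounds address the effect of dimension. The constants $\kappa$ and $1/z$ may be exponentially large in the number of observations and in $1/\sigma^2$. Theorem 2(b) also keeps $\delta_1$ and $\delta_2$ fixed, so it gives no rate for priors that are rescaled with the mesh.

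## 5. Checking assumptions

We first recall the hypotheses of Herbei & McKeague. A density $\mu$ satisfies their tail condition A if there is an interval $T\subset(0,\infty)$, with $\xi=\min_i\int_Tq_i>0$, that has the following property. Every sequence $x^j$ tending to infinity has a subsequence and an index $l$ along which $|x_l^j|\to\infty$ and, for all $t\in T$,
$$\frac{\mu(x^j)}{\mu(x^j-\operatorname{sign}(x_l^j)te_l)}\to0,\qquad\frac{\mu(x^j+\operatorname{sign}(x_l^j)te_l)}{\mu(x^j)}\to0. \tag{17}$$
The RSM sampler for a positive continuous density with this property is $V$-uniformly ergodic (Fort *et al.*, 2003). The remaining hypotheses refer to a preorder $\lesssim$ on the space in which $f$ takes its values.

- **(B)** The likelihood is positive, continuous and bounded. The function $p(\mathbf y\mid\cdot)$ is decreasing above some element $m_0$, and is bounded away from zero below each element.
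- **(C)** For some $R$, we have $m_0\lesssim f(\phi)\lesssim f(\phi')$ whenever $x\le x'$ and $|x|\ge R$.
- **(D)** There is an increasing map $\bar f$ with $f(x,\theta)\lesssim\bar f(x)$.
- **(E)** The prior is $\mu(x)\nu(\theta)$, where both factors are positive, continuous and satisfy A.

If there are no dominant parameters, B and D bound the likelihood above and below, and (2) applies directly. We therefore keep $n\ge1$.

**Proposition 1**

*Hypotheses B–E imply assumptions M, P(ii) and O, and $\gamma(\nu)>0$.*

*Proof.* By B and D, the likelihood has a positive infimum over $\{|x|\le R'\}\times\mathbb R^{d-n}$ for every $R'$. Let $c$ be this infimum for $R'=R$, and put $L=1\wedge\{p(\mathbf y\mid f)/c\}$. Then $L=1$ for $|x|\le R$, so B and C show that $L$ is decreasing in $x$. As the likelihood is bounded, M holds. The theorem of Fort *et al.* gives $\gamma(\mu)>0$ and $\gamma(\nu)>0$.

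For the drift we use a negative power of the density, as Fort *et al.* do. Let $W_0=\mu^{-s}$ with $s=\xi/(2n)$. A proposal with density ratio $r$ contributes $(1\wedge r)(r^{-s}-1)$, or its positive part, to $GW_0/W_0$. This is at most $s$, because $r^{1-s}\le(1-s)r+s$. Along a subsequence as in (17), an inward step of length $t\in T$ in direction $l$ eventually has $x'\le x$, and its contribution tends to $-1$. Fatou's lemma gives
$$\limsup GW_0/W_0\le ns-\xi=-\xi/2$$
along that subsequence. Hence $GW_0\le-\xi W_0/4$ outside some ball. Inside the ball, $W_0$ is bounded and $GW_0\le nsW_0$. This proves (6), and so P(ii).

It remains to show that $\mu(x)\to0$ as $|x|\to\infty$, for then $\{W<6\}$ is bounded and O follows from the first paragraph. Fix $t\in T$. By (17), there is $R'$ such that each $x$ with $|x|>R'$ has an index $l$ with $|x_l|\ge t$ and
$$\mu(x)\le\tfrac12\mu(x-\operatorname{sign}(x_l)te_l).$$
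Each such step lowers $\sum_i|x_i|$ by $t$, so repeated steps reach the ball of radius $R'$. At least $(|x|-R')/t$ steps are needed, and $\mu$ is bounded on that ball. ∎

**Proposition 2**

*Under (15), there is $c_1=c_1(\Omega,r_0,M)$ such that*
$$C(s)\le c_1+\log\Big(n^{-1}\sum_le^{|x_l|}\Big)$$
*at every site $s$ at distance at least $r_0$ from $\partial\Omega$.*

*Proof.* All constants here depend only on $\Omega,r_0,M$. The walk in (16) steps by $\pm\Delta e_j$ with probability $p_j(1\mp a_j)$, where
$$p_j=\frac{k_j}{2k_1+2k_2}\ge\frac1{2+2M},\qquad a_j=\frac{\Delta v_j}{2k_j},\qquad|a_j|\le\frac{M\Delta}2\le\frac12.$$
Let $\psi(s)=e^{2Ms_1}$ and $t=2M\Delta\le2$. As $\tanh(t/2)\ge3t/8$ and $|a_1|\le t/4$, the mean increment of $\psi$ at an interior site is
$$2p_1\psi(s)\sinh(t)\{\tanh(t/2)-a_1\}\ge p_1\psi(s)t^2/4.$$
The function $\psi$ is bounded above and away from zero on $\Omega$, so optional stopping gives $E_s\tau\le c_2/\Delta^2$.

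Let $P^0$ be the law of the walk with $a_1=a_2=0$. Let $\Lambda$ be the likelihood ratio of the stopped path with respect to $P^0$. The relative entropy of one step is at most its $\chi^2$ divergence $2\sum_jp_ja_j^2\le M^2\Delta^2/4$. Hence $E_s\log\Lambda\le c_2M^2/4$. By (16) and Jensen's inequality,
$$C(s)\le E_s|x_{Z_\tau}|\le E_s\log\Lambda+\log E_s^0\exp|x_{Z_\tau}|.$$
It now suffices to show that $P_s^0(Z_\tau=l)\le c_3/n$ for each boundary site $l$.

This probability is at most the chance that the unstopped walk first meets the line through the side containing $l$ at the site $l$. That line is $N\ge r_0/\Delta$ steps from $s$. At the hitting time, the displacement parallel to the line, in grid units, is a sum of $N$ independent and identically distributed symmetric variables. Conditioning on the first step shows that their characteristic function $\varphi$ satisfies
$$\varphi(u)=2p_\parallel\cos(u)\,\varphi(u)+p_\perp\{1+\varphi(u)^2\},$$
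where $p_\parallel,p_\perp$ are $p_1,p_2$ in the appropriate order. Thus $\varphi+1/\varphi\ge2+2(1-\cos u)/M$. Since $|\varphi|\le1$, it follows that $0<\varphi(u)\le e^{-c_4|u|}$ on $[-\pi,\pi]$. Fourier inversion bounds each atom of the sum by $1/(\pi c_4N)$. Finally, $n\Delta$ is at most the perimeter of $\Omega$. ∎

## Appendix

We verify assumption P for two classes of priors, and then prove the inequality used in case 1 of theorem 1.

**Proposition 3**

*Let $\mu$ be a positive density on $\mathbb R$. Suppose there are $B,\beta>0$ such that $\mu(t)\le Be^{-\beta|t-s|}\mu(s)$ whenever $s$ lies between $0$ and $t$. Then (5) holds with one constant $\gamma_D>0$ for all intervals $I$. This applies to every positive log-concave density.*

*Proof.* We use a weighted path argument in the manner of Diaconis & Stroock (1991). The letter $c$ denotes constants that do not depend on $I$ or $u$. The hypothesis makes $\mu$ bounded, and bounded away from zero on $[-h,h]$.

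Since $\mu(s)\mu(t)\le c\{\mu(s)\wedge\mu(t)\}$, pairs with $|s-t|\le h$ contribute at most $c\,\mathcal E_{1_I\mu}(u)$ to the double integral in (5). We may thus assume that $I$ is longer than $h$, and cut it into consecutive cells $I_j$ of a common length $l\in[h/4,h/2]$.

For $s\in I_j$ and $t\in I_k$ with $j<k$, put $r_j=s$ and $r_k=t$. For $j<i<k$, draw $r_i$ independently and uniformly from $I_i$. By the Cauchy–Schwarz inequality,
$$\{u(t)-u(s)\}^2\le4\sum_{i=j}^{k-1}\min(i-j+1,k-i)^2\{u(r_{i+1})-u(r_i)\}^2.$$
Average over the intermediate points, integrate against $\mu(s)\mu(t)$, and sum over $j<k$. For $(r,r')\in I_i\times I_{i+1}$, the term $\{u(r')-u(r)\}^2$ receives the weight
$$4\sum_{j\le i<k}\min(i-j+1,k-i)^2a_ja_k,$$
where $a_i=\mu(r)$, $a_{i+1}=\mu(r')$ and $a_j=\mu(I_j)/l$ for all other $j$.

Suppose $r'\ge0$. Then $\sum_{j\le i}a_j\le c$, and the hypothesis gives $\sum_{k>i}(k-i)^2a_k\le c\mu(r')$. Also $\mu(r')\le c\mu(r)$, because either $0\le r\le r'$ or $r\in[-h,0]$. So the weight is at most $c\{\mu(r)\wedge\mu(r')\}$. If $r'<0$, the same bound follows by exchanging left and right. As $|r-r'|\le h$, this proves (5).

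The logarithm of a positive log-concave density is bounded on compact sets, and its slopes are bounded away from zero in both tails. Such a density therefore satisfies the hypothesis. ∎

**Proposition 4**

*Let $\mu$ be the GMRF (14) on a graph with $n$ vertices and degree at most four, and let each $q_i$ be uniform on $[-h,h]$. Then P(ii) holds with $W=c_0n^{-1}\sum_ie^{|x_i|}$, where $c_0$ and $\gamma_D$ depend only on $\delta_1,\delta_2,h$.*

*Proof.* For a Gaussian law with precision matrix $Q$ and diagonal part $Q_0$, Amit (1996) determined the gap of the random-scan Gibbs sampler. His result gives
$$\lambda_{\min}(Q_0^{-1}Q)\operatorname{var}(g)\le\sum_iE\operatorname{var}(g\mid x_{-i}).$$
Here the eigenvalue is at least $\delta_2/(4\delta_1+\delta_2)$. Each conditional density is a translate of one of five normal densities. Proposition 3 with $I=\mathbb R$ therefore bounds $\gamma(\mu)$ below, independently of the graph.

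Let $W_0=n^{-1}\sum_ie^{|x_i|}$. This function is increasing, so $GW_0=n^{-1}\sum_iG_i$, where $G_i$ is the mean change of $e^{|x_i|}$ in an update of coordinate $i$. The conditional mean $m_i$ of $x_i$ satisfies $|m_i|\le\omega\max_{j\sim i}|x_j|$, where $\omega=4\delta_1/(4\delta_1+\delta_2)<1$. At an isolated vertex, $m_i=0$.

Suppose that $|x_i|\ge|m_i|+R$, where $R\ge h$. Inward steps are then accepted, and an outward step of length $t$ is accepted with probability at most $e^{-2\delta_2Rt}$. So
$$G_i\le\frac{e^{|x_i|}}{2h}\int_0^h\{e^{-t}-1+e^{-2\delta_2Rt}(e^t-1)\}\,dt\le-2ae^{|x_i|}$$
for some $a>0$, once $R$ is fixed large enough. If instead $|x_i|<|m_i|+R$, then
$$G_i+2ae^{|x_i|}\le(e^h+2a)e^{R+|m_i|}\le c\Big(1+\sum_{j\sim i}e^{\omega|x_j|}\Big).$$
Summing over $i$, and using $\omega<1$, we find $b$ such that
$$GW_0\le n^{-1}\sum_i\big(-2ae^{|x_i|}+c+4ce^{\omega|x_i|}\big)\le b-aW_0.$$
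This is (6), with constants that depend only on $\delta_1,\delta_2,h$. ∎

For the uniform measure on $\{0,1\}^n$, the next lemma is due to Fei & Ferreira Pinto (2025), with a better constant. Our proof is different. It interpolates by independent resampling, a standard device for product measures, and the key step is the one-coordinate bound (18).

**Lemma 1**

*Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product probability measure. Let $A$ be a measurable set such that, for each $i$, the sections $I_i(x_{-i})=\{s:(s,x_{-i})\in A\}$ are totally ordered by inclusion. Then, for bounded measurable $g$,*
$$\int_A\int_A\{g(x)-g(x')\}^2\mu(dx)\mu(dx')\le20\,\mathcal D,$$
*where*
$$\mathcal D=\frac12\sum_i\int\int_{I_i}\int_{I_i}\{g(s,x_{-i})-g(t,x_{-i})\}^2\mu_i(ds)\,\mu_i(dt)\,\mu_{-i}(dx_{-i}).$$

*Proof.* Let $X$ and $Y$ have law $\mu$, and let $\epsilon_1,\dots,\epsilon_n$ be Bernoulli variables with mean $\rho$, all independent. Put $X_i'=Y_i$ if $\epsilon_i=1$, and $X_i'=X_i$ otherwise. Define
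$$H=1_A(X)1_A(X')\{g(X')-g(X)\},\qquad\Psi(\rho)=EH^2.$$
Then $\Psi$ is a polynomial, $\Psi(0)=0$, and $\Psi(1)$ is the quantity to be bounded. Moreover,
$$\Psi'(\rho)=\sum_i\{E(H^2\mid\epsilon_i=1)-E(H^2\mid\epsilon_i=0)\}.$$

Fix $i$ and condition on $(X_{-i},X_{-i}')$. Let $I$ and $I'$ be the two sections, and put $u=g(\cdot,X_{-i})$ and $v=g(\cdot,X_{-i}')$. With all integrals taken against $\mu_i$, the $i$th term of $\Psi'$ is the expectation of
$$b=\int_I\int_{I'}\{u(s)-v(t)\}^2-\int_{I\cap I'}(u-v)^2,$$
where $s\in I$ and $t\in I'$.

Let $a=\mu_i(I)$, let $\bar u$ be the mean of $u$ on $I$ (zero if $a=0$), and put $u^\circ=(u-\bar u)1_I$ and $U=\int(u^\circ)^2$. Define $a',\bar v,v^\circ,U'$ in the same way from $v$ and $I'$. We claim that
$$b\le aU+a'U'+T+T',\qquad T=2a\int_{I'}u^\circ(v-\bar u),\quad T'=2a'\int_Iv^\circ(u-\bar v). \tag{18}$$
The claim is symmetric and the sections are nested, so we may assume that $I'\subset I$. The first term of $b$ equals $a'U+a\int_{I'}(v-\bar u)^2$. The subtracted term is at least $a\int_{I'}(v-\bar u-u^\circ)^2$, because $a\le1$. Hence
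$$b\le a'U+T-a\int_{I'}(u^\circ)^2.$$
Since $v^\circ$ has integral zero,
$$T'=2a'\int_{I'}v^\circ u^\circ\ge-a'U'-a'\int_{I'}(u^\circ)^2.$$
These two inequalities and $a'\le a$ prove (18).

Now attach the index $i$ to these quantities. The pair $(X_{-i},X_{-i}')$ is exchangeable, and $\sum_iE(a_iU_i)=\mathcal D$. So (18) gives $\Psi'(\rho)\le2\mathcal D+2\sum_iET_i$. Because $T=2\int_I\int_{I'}u^\circ(t)\{v(t)-u(s)\}$, we have
$$\sum_iET_i=\frac2\rho\,E\Big\{H\sum_i\epsilon_iu_i^\circ(Y_i)\Big\}.$$
Given $X$, the variables $\epsilon_iu_i^\circ(Y_i)$ are independent, with mean zero and variance $\rho U_i$. Also $H=H1_A(X)$ and $E\{1_A(X)\sum_iU_i\}=\mathcal D$. By the Cauchy–Schwarz inequality,
$$\Psi'(\rho)\le2\mathcal D+4\{\mathcal D\,\Psi(\rho)/\rho\}^{1/2},\qquad0<\rho<1.$$

Let $m=\sup_{0<\rho\le1}\Psi(\rho)/\rho$, which is finite. The mean value theorem gives $m\le2\mathcal D+4(\mathcal Dm)^{1/2}$. Therefore $\Psi(1)\le m\le(2+\sqrt6)^2\mathcal D\le20\,\mathcal D$. ∎
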